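# The Exact Regret of Analytical Nonlinear Shrinkage for Regular Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analytical nonlinear shrinkage estimator of Ledoit and Wolf depends on a kernel and a bandwidth $h$. This paper determines, with exact constants, how far its expected loss exceeds that of the oracle it estimates. We assume that the dimension $p$ is proportional to and smaller than the sample size $n$, that the underlying variates are i.i.d. with all moments finite, and that the spectrum is regular (square-root edges, no cusps, no outliers). For a class of compactly supported kernels that includes Epanechnikov's, and for $n^{-1+\varepsilon}\le h\to0$, the excess is asymptotic to $C_1h^{5/2}+C_2(nh)^{-2}$ under both minimum variance and Frobenius loss. The published bandwidth $n^{-1/3}$ therefore gives an excess of order $n^{-5/6}$. The optimal bandwidth has order $n^{-4/9}$ and gives $n^{-10/9}$. We also solve the corresponding optimal kernel problem. Finally, under the same assumptions, a closed-form polynomial smoother comes within $n^{-1+\varepsilon}$ of the oracle in operator norm and has excess loss $O(n^{-2+\varepsilon})$. In the worst case under Frobenius loss, no estimator improves on the exponent 2.

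KEY WORDS: Bandwidth selection, Hilbert transform, local laws, nonlinear shrinkage, optimal kernel.

JEL CLASSIFICATION NOS: C13, C14.

## 1 Introduction

Optimal shrinkage of the eigenvalues of a large sample covariance matrix is described by the oracle formula of Ledoit and Péché (2011). Ledoit and Wolf (2018) made this formula operational by inserting kernel estimators of the sample spectral density and its Hilbert transform. They proved consistency, which does not distinguish one kernel or bandwidth from another. They took the exponent $1/3$ from Jing et al. (2010), and chose the kernel of Epanechnikov (1969) partly for its optimality with independent observations, while noting that sample eigenvalues are not independent.

Two lines of work bear on the accuracy of the method. The first gives upper bounds. Robinson and Latimer (2025) bound the average absolute error of kernel-shrunk eigenvalues by $n^{-2/3+\varepsilon}$. Latimer and Robinson (2023), Ding et al. (2024) and Lin and Pan (2024) study the convergence behind the oracle formula. Bun et al. (2017) use a Cauchy kernel of width $p^{-1/2}$ and report a bias near the lower edge of the spectrum.

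The second line replaces kernels by polynomials. Bodnar et al. (2026) prove consistency for slowly growing degree. In regression, Lu et al. (2026) reach the best polynomial of a given degree up to $O(1/n)$. To our knowledge, the exact order of the excess loss of the analytical estimator has remained unknown.

This paper supplies the counterpart, for nonlinear shrinkage, of the classical bias–variance formula of density estimation. All results assume $p<n$, finite moments of all orders and a regular spectrum. Normality is not required. There are three contributions.

1. We find the exact excess loss over the oracle (Theorem 4.1). The bias comes entirely from the edges of the spectrum, and the variance from its interior.
2. We find the optimal bandwidth and the extremal kernel (Corollary 4.1 and Theorem 4.2). The optimal exponent $4/9$ lies outside the range covered by the original consistency theorem. For the Hilbert transform itself the answers are different: exponent $1/2$ and the cubic spline kernel (Theorem 4.3).
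3. We show that the best rate of the kernel formula, $n^{-10/9}$, is far from the best rate of the problem. Another closed formula attains $n^{-2+\varepsilon}$ (Theorem 5.1).

The main difficulty is that the loss involves the sample eigenvectors. Local laws bound the interaction between eigenvectors and kernel noise only by a quantity as large as the variance term. We show that its expectation cancels.

Section 2 states the estimation problem and Section 3 the asymptotic framework. Section 4 analyzes the kernel estimator, Section 5 removes its edge effect, and Section 6 concludes. All proofs are in the appendix.

## 2 Finite Samples

### 2.1 Rotation Equivariance

We observe the $n\times p$ matrix $Y=X\Sigma^{1/2}$. The sample covariance matrix $S=Y'Y/n$ has eigenvalues $\lambda_1\le\dots\le\lambda_p$, with empirical distribution $F_n$, and eigenvectors $u_1,\dots,u_p$. We consider estimators $\widehat\Sigma=\sum_i\delta_iu_iu_i'$ in which the $\delta_i$ depend only on the sample eigenvalues.

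### 2.2 Loss Functions

The Frobenius and minimum variance losses are

$$\mathcal L^{\rm FR}=\frac1p\operatorname{Tr}(\widehat\Sigma-\Sigma)^2,\qquad
\mathcal L^{\rm MV}=\frac{\operatorname{Tr}(\widehat\Sigma^{-1}\Sigma\widehat\Sigma^{-1})/p}{[\operatorname{Tr}(\widehat\Sigma^{-1})/p]^2}-\frac1{\operatorname{Tr}(\Sigma^{-1})/p}.$$

Both are minimized by the unobservable values $d_i^*:=u_i'\Sigma u_i$.

## 3 Large-Dimensional Asymptotics

### 3.1 Assumptions

Fix $\varepsilon_0>0$. Dependence on $n$ is mostly suppressed.

**Assumption 3.1 (Dimension and Population).** *The ratio $c:=p/n$ lies in $[\varepsilon_0,1-\varepsilon_0]$. The matrix $\Sigma$ is nonrandom, and its eigenvalues $\tau_i$ lie in $[\varepsilon_0,1/\varepsilon_0]$.*

**Assumption 3.2 (Data).** *The entries of $X$ are i.i.d. from a fixed real distribution with mean zero, variance one and finite moments of all orders.*

### 3.2 Random Matrix Theory

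For $z\in\mathbb C^+$, let $m(z)\in\mathbb C^+$ solve the Marčenko–Pastur equation

$$z=-\frac1m+\frac1n\sum_{i=1}^p\frac{\tau_i}{1+\tau_im}.\tag{3.1}$$

The deterministic approximation $F$ of $F_n$, with density $f$, is defined by

$$g(z):=-zm(z)=1-c\int\frac{t}{t-z}\,dF(t).$$

On the real line, $g(x)=1-c-\pi cx[\mathcal H_f(x)+\mathrm if(x)]$, where $\mathcal H_f(x):=\pi^{-1}PV\!\int f(t)(t-x)^{-1}dt$. Let $\mathcal E$ be the set of edges of $\operatorname{Supp}(F)$, and let $\kappa(x)$ be the distance from $x$ to $\mathcal E$.

**Assumption 3.3 (Regular Spectrum).** *Distinct edges are at least $\varepsilon_0$ apart, $f\ge\varepsilon_0\sqrt\kappa$ on $\operatorname{Supp}(F)$, and $|1+\tau_im(a)|\ge\varepsilon_0$ for all $i$ and all $a\in\mathcal E$.*

This is a form of the regularity condition of Knowles and Yin (2017, Definition 2.7). It allows several clusters of eigenvalues but excludes cusps and outliers. At each edge $a$, we have $f(x)\sim\alpha_a|x-a|^{1/2}$ from inside the support, with $\alpha_a$ bounded away from zero and infinity.

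### 3.3 The Oracle and the Regret

The oracle shrinkage function is

$$d(x):=\frac{x}{|g(x)|^2},\qquad x\in\operatorname{Supp}(F).\tag{3.2}$$

Although $g$ is singular at the edges, $d$ continues analytically to a neighborhood of the support of fixed width (Appendix A.1). We use this continuation near the support. Farther away, we extend $d$ smoothly, keeping it bounded away from zero and infinity, and constant if $\Sigma$ is scalar. The oracle estimator is $S^{\rm o}:=\sum_id(\lambda_i)u_iu_i'$.

**Definition 1.** *For either loss, the regret of $\widehat\Sigma$ is $\mathcal R(\widehat\Sigma):=\mathbb E\mathcal L(\widehat\Sigma)-\mathbb E\mathcal L(S^{\rm o})$.*

To ensure that expectations exist, each estimator below is replaced by $I$, and each density estimator by zero, if $\lambda_1<1/n$ or some shrunk eigenvalue falls outside $[1/n,n]$. The probability of this event decays faster than every power of $n$.

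## 4 Asymptotic Theory

### 4.1 Kernel Requirements

**Assumption 4.1 (Kernel and Bandwidth).** *The kernel $k$ is fixed, even, absolutely continuous and compactly supported. It integrates to one, and its derivative has bounded variation. The bandwidth is nonrandom, with $h\to0$ and $h\ge n^{-1+\varepsilon_0}$.*

We call such kernels *admissible*. They may take negative values. The Epanechnikov, triangular and quartic kernels are admissible.

The analytical estimator is $\widetilde S:=\sum_i\widetilde d(\lambda_i)u_iu_i'$, where

$$\widetilde f(x):=\frac1p\sum_{i=1}^p\frac1{h\lambda_i}k\Big(\frac{x-\lambda_i}{h\lambda_i}\Big),\qquad
\widetilde g:=1-c-\pi cx[\mathcal H_{\widetilde f}+\mathrm i\widetilde f\,],\qquad \widetilde d:=\frac{x}{|\widetilde g|^2}.$$

### 4.2 Exact Regret

Let $\widehat k(t):=\int e^{-\mathrm itv}k(v)\,dv$. The kernel enters through

$$B(k):=\int_0^\infty\!\sqrt u\,\Big(\int_u^\infty\! k(v)\sqrt{v-u}\,dv\Big)^2du,\qquad V(k):=\int_0^\infty\! t\,\widehat k(t)^2dt.$$

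Put $\omega:=1$ for Frobenius loss and $\omega:=d^{-3}(\int d^{-1}dF)^{-2}$ for minimum variance loss. The spectrum enters through

$$\mathcal B:=4\pi^2c^2\sum_{a\in\mathcal E}\omega(a)\,d(a)^3a^{7/2}\alpha_a^3,\qquad
\mathcal V:=4\int\frac{\omega(x)\,d(x)^3}{x}\,dF(x).$$

Both are bounded away from zero and infinity.

**Theorem 4.1.** *Under Assumptions 3.1–3.3 and 4.1, for either loss,*

$$\mathcal R(\widetilde S)=(1+o(1))\Big[\mathcal B\,B(k)\,h^{5/2}+\frac{\mathcal V\,V(k)}{n^2h^2}\Big].\tag{4.1}$$

The first term has a simple origin. A fraction of order $h^{3/2}$ of the eigenvalues lies within one bandwidth of an edge, and each of them is misestimated by an amount of order $h^{1/2}$. The second term reflects the rigidity of eigenvalues: independent points would give order $(nh)^{-1}$. Neither term depends on the distribution of the variates.

### 4.3 Choice of Bandwidth

Minimizing (4.1) gives the following result.

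**Corollary 4.1.** *Under the assumptions of Theorem 4.1:*

*(a) The bandwidth $h=n^{-1/3}$ gives $\mathcal R(\widetilde S)\sim\mathcal B\,B(k)\,n^{-5/6}$.*

*(b) The regret is $o(1/n)$ if and only if $nh^2\to\infty$ and $nh^{5/2}\to0$.*

*(c) The asymptotically optimal bandwidth and its regret are*

$$h^*=\Big(\frac{4\mathcal VV(k)}{5\mathcal BB(k)}\Big)^{2/9}n^{-4/9},\qquad
\mathcal R(\widetilde S)\sim9\Big(\frac{\mathcal VV(k)}5\Big)^{5/9}\Big(\frac{\mathcal BB(k)}4\Big)^{4/9}n^{-10/9}.$$

The consistency theorem of Ledoit and Wolf requires $nh^{5/2}\to\infty$. Every bandwidth it covers therefore has $n\mathcal R(\widetilde S)\to\infty$.

**Remark 4.1.** The unit-variance Epanechnikov kernel has $V=9/20$ and $B\approx0.0406$. For $\Sigma=I$, we have $\mathcal B=8/(\pi c^{1/4})$ and $\mathcal V=4/(1-c)$. With $c=1/3$, this gives $h^*\approx1.85\,n^{-4/9}$, which equals $n^{-1/3}$ near $n=250$. This may explain why the exponent $1/3$ does well in simulations of moderate size. ■

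### 4.4 Choice of Kernel

By Corollary 4.1(c), the kernel should minimize $V(k)^{5/9}B(k)^{4/9}$. Put $\psi:=4\pi/9$ and define

$$w_0(t):=\frac{\tanh(\pi t/2)}t,\qquad w_1(t):=\frac18\Big|\frac{\Gamma(3/4+\mathrm it)}{\Gamma(13/4+\mathrm it)}\Big|^2,$$

$$P_0(t):=\frac{2\sin\psi}{5(\cosh\psi t-\cos\psi)},\qquad P_1(t):=\frac{\sin\psi}{2(\cosh\psi t+\cos\psi)}.$$

Both $P_0$ and $P_1$ are probability densities on $\mathbb R$.

Let $N_*$ be the outer function on the strip $0<\operatorname{Re}s<9/4$ with squared modulus $P_0/w_0$ on the left boundary and $P_1/w_1$ on the right. This means that $\log|N_*|$ is the Poisson integral of its boundary values. Rescale $N_*$ so that $N_*(1)=1/2$.

**Theorem 4.2.** *The infimum of $V(k)^{5/9}B(k)^{4/9}$ over admissible kernels is*

$$C_*=\frac14\exp\Big(\frac59\int P_0\log\frac{w_0}{P_0}+\frac49\int P_1\log\frac{w_1}{P_1}\Big)>0.$$

*It is approached by admissible approximations of*

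$$k_*(v):=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1}N_*(s)\,|v|^{-s}\,\frac{ds}s.$$

*The value for the Epanechnikov kernel is strictly larger than $C_*$.*

### 4.5 The Density and Its Hilbert Transform

Put $A_1:=\sum_{a\in\mathcal E}a^2\alpha_a^2$ and $A_2:=\int_{\operatorname{Supp}(F)}x^{-2}dx$.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1,*

$$\mathbb E\!\int(\mathcal H_{\widetilde f}-\mathcal H_f)^2=\mathbb E\!\int(\widetilde f-f)^2\sim\frac{A_1h^2}4\int_0^\infty\frac{(1-\widehat k(t))^2}{t^3}dt+\frac{A_2V(k)}{\pi^2p^2h^2}.\tag{4.2}$$

*The infimum of the right side over $h$ and admissible $k$ is $\sqrt{A_1A_2}/(8p)$. It is approached with $h^4=4A_2/(\pi^2p^2A_1)$ by truncations of the kernel with $\widehat k(t)=1/(1+t^4)$.*

This is the equivalent kernel of the cubic smoothing spline (Silverman, 1984). The optimization follows Watson and Leadbetter (1963). For independent data, van Eeden (1985) showed that singularities of a density change the optimal kernel.

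## 5 Removing the Edge Effect

The kernel formula smooths $g$, which is singular at the edges. The singularity cancels in $d$, so it is better to approximate $d$ directly.

Let $\Lambda:=\operatorname{Diag}(\lambda_i)$, $\ell:=(\sqrt{\lambda_1},\dots,\sqrt{\lambda_p})'$ and $L:=\lceil\log^2n\rceil$. Let $q_0,\dots,q_L$ be the orthonormal polynomials of $F_n$. Define

$$\widehat d(x):=\frac1p\sum_{j=0}^Lq_j(x)\;\ell'q_j\Big(\Lambda-\frac{\ell\ell'}n\Big)\ell,\qquad \widehat S:=\sum_{i=1}^p\widehat d(\lambda_i)u_iu_i'.\tag{5.1}$$

Set $\widehat S:=I$ if there are at most $L$ distinct eigenvalues. Formula (5.1) is a version of the polynomial shrinkage of Bodnar et al. (2026). Our contribution here is its rate.

**Theorem 5.1.** *(a) Under Assumptions 3.1–3.3, for all $\varepsilon,D>0$ and all large $n$,*

$$\mathbb P\big(\|\widehat S-S^{\rm o}\|_{\rm op}>n^{-1+\varepsilon}\big)\le n^{-D},$$

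*and $|\mathcal R(\widehat S)|\le n^{-2+\varepsilon}$ for either loss.*

*(b) For normal data with $p<n$, every estimator has Frobenius regret at least $1/(16n^2)$ at $\Sigma=I$ or at $\Sigma=(1+1/n)I$.*

## 6 Conclusion

For regular spectra, the analytical estimator has regret of order $n^{-5/6}$ as published and $n^{-10/9}$ when optimally tuned. No fixed admissible kernel improves the latter exponent. The obstruction lies at the edges of the spectrum, and smoothing the shrinkage function directly gives an almost parametric rate.

The results do not cover cusps, outliers, heavy tails or $p\ge n$. They measure the distance to the oracle $S^{\rm o}$, and do not quantify the further distance from $S^{\rm o}$ to the finite-sample optimum.

## A Proofs

### A.1 Notation and Known Results

Write $U\prec u$ if $\mathbb P(|U|>n^\varepsilon u)\le n^{-D}$ for all $\varepsilon,D>0$ and large $n$, uniformly in all parameters. The variables whose expectations we take have polynomially bounded moments, so such bounds pass to expectations at the cost of a factor $n^\varepsilon$. The exponent $\varepsilon$ is arbitrarily small and may change from line to line.

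Put $Z:=X'/\sqrt n$ and $\langle A\rangle:=\operatorname{Tr}(A)/n$, and define

$$G:=(S-z)^{-1},\qquad\Pi:=-z^{-1}(I+m\Sigma)^{-1},\qquad\Delta_A:=\langle A(G-\Pi)\rangle,\qquad\Delta:=\Delta_I.$$

Let $m_n:=n^{-1}\operatorname{Tr}(Z'\Sigma Z-z)^{-1}$ and $g_n:=-zm_n=1-\langle SG\rangle$. Equation (3.1) gives

$$\Delta=m_n-m,\qquad\langle\Sigma\Pi\rangle=\frac1g-1,\qquad1-z\langle\Sigma\Pi^2\rangle=-\frac m{z\,\partial_zm}.\tag{A.1}$$

The function $\langle\Sigma\Pi\rangle$ is the Stieltjes transform of $c\,d(x)\,dF(x)$ (Ledoit and Péché, 2011).

Spectral parameters range over compact sets that avoid zero. Put $\eta:=|\operatorname{Im}z|$ and $\Psi:=(n\eta)^{-1/2}$. Under Assumptions 3.1–3.3, Knowles and Yin (2017, Theorems 3.6 and 3.12 and Appendix A) give the following.

**(K1)** $|m|\asymp1$ and $|1+\tau_im|\gtrsim1$. At each $m(a)$, $a\in\mathcal E$, the right side of (3.1) has a critical point with second derivative of modulus $\asymp1$.

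**(K2)** $\sup|F_n-F|\prec n^{-1}$ and $\max_i\operatorname{dist}(\lambda_i,\operatorname{Supp}F)\prec n^{-2/3}$. In particular, $\Delta\prec\Psi^2$.

**(K3)** Let
$$\mathcal G:=\begin{pmatrix}-\Sigma^{-1}&Z\\Z'&-z\end{pmatrix}^{-1}.$$
For fixed $\delta>0$, $\eta\ge n^{-1+\delta}$ and nonrandom unit vectors $v_1,v_2$,
$$v_1'[\mathcal G-\operatorname{Diag}(z\Sigma\Pi,mI)]v_2\prec\Psi.$$

The upper blocks of $\mathcal G$ are $z\Sigma^{1/2}G\Sigma^{1/2}$ and $\Sigma^{1/2}G\Sigma^{1/2}Z$. Hence $\Delta_A\prec\|A\|\Psi$ for nonrandom $A$. In entries of $\mathcal G$, the index $i$ refers to the first block and $j,l$ to the second.

By (K1), $g$ is an analytic function of $\sqrt{z-a}$ in a disc of fixed radius about each edge. In the interior of the support, the numbers $\zeta_i:=\tau_im/(1+\tau_im)$ satisfy $n^{-1}\sum|\zeta_i|^2=1$. Therefore

$$\operatorname{Re}(m^2\,dz/dm)=\frac2n\sum_i(\operatorname{Im}\zeta_i)^2\gtrsim f^2,$$

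and $g$ continues analytically across the interior. It follows that

$$|g^{(r)}(z)|\lesssim\operatorname{dist}(z,\mathcal E)^{1/2-r}\quad(r\ge1).\tag{A.2}$$

Moreover, $|g|\asymp1$ in the whole plane, because $g-1$ and $1/g-1$ are Stieltjes transforms of Hölder continuous, compactly supported functions.

Inside the support near an edge, $g=g_1+\mathrm i|x-a|^{1/2}g_2$ with $g_1,g_2$ real analytic. Thus $|g|^2=g_1^2\pm(x-a)g_2^2$, which proves the continuation of $d$ used in Section 3.3.

### A.2 Lemmas

Fix a compact interval $\mathcal I\subset(0,\infty)$ containing a fixed neighborhood of the support. Define

$$\mu:=c(F_n-F),\qquad\rho:=\frac1n\sum_i\big(d_i^*-d(\lambda_i)\big)\delta_{\lambda_i},\qquad R(x):=\rho([0,x]).$$

Bounds like those in the first lemma appear in Latimer and Robinson (2023) and Lin and Pan (2024). We prove the versions we need.

**Lemma A.1.** *(a) $\mathbb ER(x)^2\lesssim n^{-2+\varepsilon}$ uniformly on $\mathcal I$. (b) $\mathbb E|\rho|(\mathbb R)\lesssim n^{-1/9}$.*

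**Proof.** (a) Let $y_j$ be column $j$ of $\Sigma^{1/2}Z$. A superscript $(j)$ denotes removal of that column, and $\mathbb E_j$ denotes expectation over it. Schur's formula gives

$$1/\mathcal G_{jj}=-z(1+y_j'G^{(j)}y_j).$$

Put $W_j:=(1-\mathbb E_j)\mathcal G_{jj}^{-1}\prec\Psi$. By (K2) and (K3), the average of $1/\mathcal G_{jj}$ is $1/m+O_\prec(\Psi^2)$. Removing one column changes $\langle\Sigma G\rangle$ by $O(\Psi^2)$. Hence

$$z\Delta_\Sigma=n^{-1}\sum_jW_j+O_\prec(\Psi^2).$$

We now use the standard fluctuation averaging argument. For $j\ne l$,

$$\mathbb EW_j\overline W_l=\mathbb E(W_j-W_j^{(l)})\overline{(W_l-W_l^{(j)})}.$$

Both differences are $\prec\Psi^2$, since $\mathcal G_{jj}^{(l)}=\mathcal G_{jj}-\mathcal G_{jl}^2/\mathcal G_{ll}$. Thus $\mathbb E|\Delta_\Sigma|^2\lesssim n^\varepsilon\Psi^4$.

A positive measure $\nu$ on $[0,\infty)$ with Stieltjes transform $s$ satisfies Pleijel's formula

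$$\nu([0,x])=\frac1\pi\operatorname{Im}\int_{-1}^{x+\mathrm i\eta}s(z)\,dz+O\big(\eta|s(x+\mathrm i\eta)|\big).$$

This follows from $|\arctan(\eta/u)-\eta u/(u^2+\eta^2)|\lesssim\eta^2/(u^2+\eta^2)$.

Apply the formula to $\langle\Sigma G\rangle$ and $\langle\Sigma\Pi\rangle$, with $\eta=n^{-1+\varepsilon}$ and the polygonal path through $-1+\mathrm i$ and $x+\mathrm i$. Both integrands are bounded near $-1$. By Minkowski's inequality, the two distribution functions differ by $O(n^{-1+\varepsilon})$ in root mean square. Their difference is $R(x)+\int_0^xd(t)\,\mu(dt)$, and the last integral is $\prec1/n$ by (K2).

(b) Take $\eta=n^{-1/2}$ and $w\in\{z,\bar z\}$. For $j\ne l$,

$$\mathcal G_{jl}=z\,\mathcal G_{jj}\mathcal G_{ll}^{(j)}\,y_j'G^{(jl)}y_l=zm^2\,y_j'G^{(jl)}y_l+O_\prec(\Psi^2).$$

Taking expectations over the two columns gives

$$\frac1n\sum_{j\ne l}\mathbb E\,\mathcal G_{jl}(z)\mathcal G_{jl}(w)=zw\,m(z)^2m(w)^2\,\mathbb E\langle\Sigma G(z)\Sigma G(w)\rangle+O(n^\varepsilon\Psi/\eta).$$

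Up to $O(1)$, the left side is $\mathbb E\operatorname{Im}m_n/\eta$ if $w=\bar z$. If $w=z$, it is $\mathbb E\partial_zm_n=O(\eta^{-1/2})$. Consequently, for $x=\operatorname{Re}z\in\mathcal I$,

$$2\eta\,\mathbb E\langle\Sigma\operatorname{Im}G\,\Sigma\operatorname{Im}G\rangle=\pi c\,d(x)^2f(x)+O(n^{-1/4+\varepsilon}).$$

In the eigenbasis of $S$, this trace is a sum of nonnegative terms. Keep the diagonal ones and integrate over $\mathcal I$, using $\int\eta^2(u^2+\eta^2)^{-2}du=\pi/(2\eta)$. This gives

$$\mathbb E\,n^{-1}\sum_i(d_i^*)^2\le c\int d^2\,dF+O(n^{-1/4+\varepsilon}).$$

With (a) and (K2), we obtain $\mathbb E\,n^{-1}\sum_i(d_i^*-d(\lambda_i))^2\lesssim n^{-1/4+\varepsilon}$. The Cauchy–Schwarz inequality finishes the proof. ■

For $A=I$, the next lemma is the familiar mesoscopic covariance; compare Li et al. (2021). We use the cumulant method as in He and Knowles (2017). The second choice of $A$ gives the cancellation announced in the introduction.

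**Lemma A.2.** *Let $z=x+\mathrm i\eta$, with $x$ interior to the support and $n^{-1+\delta}\le\eta\le1$, and let $|\operatorname{Im}w|\asymp\eta$. Let $(A,a_0)$ be $(I,1)$ or $(\Sigma-d(x)I,0)$. Then*

$$\mathbb E\Delta_A(z)\Delta(w)=-\frac{2a_0\mathbb 1_{\{\operatorname{Im}w<0\}}}{n^2(z-w)^2}+O\big(n^\varepsilon\kappa(x)^{-1/2}(\sqrt\eta+\Psi)\Psi^4\big).$$

**Proof.** Put $\Phi:=\Delta(w)$. For a matrix $T$ that is a function of $\Sigma$, we have $n\langle TSG\rangle=\sum_{i,j}Z_{ij}(T\mathcal G)_{ij}$. Expand $\mathbb E[Z_{ij}(T\mathcal G)_{ij}\Phi]$ in cumulants through order three. We claim that

$$\begin{aligned}\mathbb E\langle TSG\rangle\Phi={}&\mathbb E\big[g_n\langle T\Sigma G\rangle-n^{-1}\langle T\Sigma SG^2\rangle\big]\Phi\\&-2n^{-2}\,\mathbb E\langle T\Sigma SG(z)G(w)^2\rangle+O(n^\varepsilon\|T\|\sqrt\eta\,\Psi^4).\end{aligned}\tag{A.3}$$

The explicit terms come from the second cumulant. For the others, write $\partial:=\partial/\partial Z_{ij}$. Then

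$$\partial\mathcal G=-\mathcal G(e_ie_j'+e_je_i')\mathcal G,\qquad\partial\Phi=-\frac2n\,\partial_w\mathcal G_{ij}(w).$$

By (K3) and Cauchy's estimate, $\partial\Phi\prec\Psi^3$ and $\partial^r\Phi\prec\Psi^2$ for $0\le r\le3$.

Every term of $(T\mathcal G)_{ij}$ and of $\partial^2(T\mathcal G)_{ij}$ contains an entry from an off-diagonal block, so both are $\prec\|T\|\Psi$. The third cumulants therefore contribute $O_\prec(\|T\|n^{-1/2}\Psi^3)$.

The remainder involves third derivatives and is $O_\prec(\|T\|n^{-1}\Psi^2)$. Here the bounds persist when $Z_{ij}$ is moved by at most $n^{-1/2+\varepsilon}$, by the resolvent expansion. Larger values have negligible probability by Assumption 3.2. This proves (A.3).

Now choose

$$t:=\frac{z\langle A\Sigma\Pi^2\rangle}{1-z\langle\Sigma\Pi^2\rangle},\qquad T:=-(A+tI)\Pi,\qquad K:=-T\Sigma.$$

Then $t=z\langle K\Pi\rangle$, and $|t|+\|K\|\lesssim\kappa^{-1/2}$ by (A.1) and (A.2). Using $SG=I+zG$, we can rewrite (A.3), up to its error term, as

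$$\mathbb E\Delta_A\Phi=\mathbb E\big[z\Delta\Delta_K+n^{-1}\langle KSG^2\rangle\big]\Phi+2n^{-2}\,\mathbb E\langle KSG(z)G(w)^2\rangle.$$

The first expectation on the right is within the claimed error, since $\Delta_K\prec\|K\|\Psi$ and $\langle KSG^2\rangle\prec\|K\|(\eta^{-1/2}+\Psi/\eta)$.

Holding $K$ fixed, put $u(w):=w\langle K\Pi(w)\rangle$. The resolvent identity and (K3) give

$$\langle KSG(z)G(w)^2\rangle=\partial_w\frac{u(z)-u(w)}{z-w}+O_\prec(\|K\|\Psi\eta^{-2}).$$

If $\operatorname{Im}w>0$, the derivative is $O(\kappa^{-1/2}\eta^{-3/2})$ by (A.2). If $\operatorname{Im}w<0$, it equals $(u(z)-u(w))/(z-w)^2$ up to the same error.

Finally, $u(z)=t$. At $x+\mathrm i0$, we have $\operatorname{Im}\Pi=x(\operatorname{Im}m)\Sigma\Pi\overline\Pi$. Hölder continuity therefore gives

$$u(w)=\frac{\langle(A+tI)\operatorname{Im}\Pi(x)\rangle}{\operatorname{Im}m(x)}+O(\kappa^{-1/2}|z-w|^{1/2}).$$

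The ratio equals $a_0+t$, because $\langle\operatorname{Im}\Pi\rangle=\operatorname{Im}m$ and $\langle\Sigma\operatorname{Im}\Pi\rangle=d\operatorname{Im}m$. ■

### A.3 Proof of Theorem 4.1

Put $r_n:=h^{5/2}+(nh)^{-2}$. Call a quantity *negligible* if it is $O(n^{-\delta}r_n)$ for some $\delta>0$.

If $h\ge n^{-1/3}$, then $(nh)^{-2}$ is negligible. In general, $r_n\gtrsim\max(n^{-10/9},h^{1/4}/n)$. Treating the two ranges of $h$ separately shows that the following are always negligible:

$$n^{-13/10},\qquad h^{1/2}/n,\qquad(nh)^{-3},\qquad h^{1/4}(nh)^{-2}.$$

Let $J$ be the $n^{-3/5}$-neighborhood of the support. By (K2), we may work on the event that all eigenvalues lie in $J$.

**Step 1: Logarithmic scale.** Use the variable $s=\log x$, keeping the same symbols for functions, sets and measures. Put $k_h(s):=h^{-1}e^sk((e^s-1)/h)$. Since $t/(t-z)$ depends only on $z/t$, the proportional bandwidth gives exactly

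$$\widetilde g=k_h*g_n,$$

with boundary values taken from above. The kernel $k_h$ has support of length $O(h)$, integral one and first moment $O(h^2)$. Its second derivative is a measure of total variation $O(h^{-2})$.

Define

$$\gamma(\zeta):=\int\frac{\mu(d\sigma)}{\sigma-\zeta},\qquad\xi:=k_h*\gamma,\qquad g_h:=k_h*g.$$

The function $(e^u-1)^{-1}-u^{-1}$ is analytic near $\mathbb R$. So (K2) gives $\gamma(\zeta)=z\Delta(z)+O_\prec(1/n)$ for $z=e^\zeta$. It also gives $\widetilde g=g_h-\xi+O_\prec(1/n)$, where the derivative of the error is $\prec1/n$ too.

Integration by parts gives $\sup_{s,\eta}\eta|\gamma(s+\mathrm i\eta)|\prec1/n$. Taylor's formula in the imaginary direction reads

$$\xi(s)=\xi(s+\mathrm i\eta_1)-\mathrm i\eta_1\xi'(s+\mathrm i\eta_1)-\int_0^{\eta_1}\eta\,(k_h''*\gamma)(s+\mathrm i\eta)\,d\eta.\tag{A.4}$$

We obtain

$$\sup|\xi|\prec(nh)^{-1},\qquad\|\xi'\|_{L^2}\prec(nh^2)^{-1}.\tag{A.5}$$

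The first bound follows from (A.4) with $\eta_1=h$. For the second, $\gamma$ is the derivative of the Cauchy transform of the distribution function of $\mu$, and the Cauchy transform is bounded on $L^2$.

**Step 2: Linearization.** Put $\varphi:=\widetilde d-d$. Then

$$\varphi=\varphi_0+\operatorname{Re}(\theta\xi)+\varphi_2,\qquad\varphi_0:=\frac{x}{|g_h|^2}-d,\qquad\theta:=\frac{2x}{|g_h|^2g_h},$$

where

$$\varphi_2\prec(nh)^{-2}+n^{-1},\qquad\varphi_2'\prec(nh)^{-1}|\xi'|+\big((nh)^{-2}+n^{-1}\big)\kappa^{-1/2}.$$

By (A.2), $|\varphi_0'|\lesssim(\kappa+h)^{-1/2}$ on $J$. On the support, Taylor expansion gives $|\varphi_0^{(r)}|\lesssim h^2(\kappa+h)^{-3/2-r}$ for $r=0,1$. Hence

$$\sup_J|\varphi_0|+\int_J|\varphi_0'|\lesssim h^{1/2}+n^{-3/10},\qquad\int|\varphi_0|\,dF\lesssim h^2\log(1/h).\tag{A.6}$$

Suppose that a function $v$ satisfies $v\prec b_0$ and $v'\prec b_1|\xi'|+b(s)$ on $J$, with $b_0,b_1,b$ nonrandom. Integration by parts, (K2), Lemma A.1(a) and (A.5) give

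$$\mathbb E\Big|\int v\,d\mu\Big|+\mathbb E\Big|\int v\,d\rho\Big|\lesssim n^{-1+\varepsilon}\Big(b_0+\frac{b_1}{nh^2}+\int_Jb\Big).\tag{A.7}$$

For $\mu$, the bound also holds in the sense of $\prec$. It is negligible for $v=\omega\varphi_0$, for $v=\omega\varphi_2$, and for $\varphi^2$ times any smooth function of $(s,\varphi)$.

By (A.5) and (A.6), $\int|\varphi_0\xi|\,dF$ is negligible, and so is $\int\varphi_2^2\,dF$. Therefore

$$\mathbb E\!\int\omega\varphi^2dF_n=\int\omega\varphi_0^2\,dF+\mathbb E\!\int\omega(\operatorname{Re}\theta\xi)^2dF+o(r_n).\tag{A.8}$$

**Step 3: Bias.** Near a left edge $a$,

$$g(z)=g(a)+\pi ca\alpha_a\sqrt{a-z}+O(|z-a|),$$

where $g(a)$ is real and $g(a)^2=a/d(a)$. For $x=a(1+hu)$ with bounded $u\ge0$, it follows that

$$\varphi_0(x)=-\frac{2d(a)}{g(a)}\,\pi ca\alpha_a\sqrt{ah}\int_u^\infty k(v)\sqrt{v-u}\,dv+O(h).$$

Also $dF=(1+o(1))\alpha_a(ah)^{3/2}\sqrt u\,du$. Right edges give the same expressions up to sign.

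The bound of Step 2 dominates the rescaled integrand by a multiple of $\sqrt u(1+u)^{-3}$, which is integrable. Summing over the edges,

$$\int\omega\varphi_0^2\,dF=(\mathcal BB(k)+o(1))\,h^{5/2}.\tag{A.9}$$

If $h\ge n^{-1/3}$, the terms treated in the next two steps are negligible by (A.5) and (A.7). So assume there that $h\le n^{-1/3}$, and fix $\delta>0$ sufficiently small in terms of $\varepsilon_0$.

**Step 4: Variance.** Put $\eta:=hn^{-\delta}$. By (A.5), $\|\xi-\xi(\cdot+\mathrm i\eta)\|_{L^2}\prec n^{-\delta}/(nh)$, and the region $\kappa\le n^{-\delta}$ contributes a negligible amount.

On the rest of the support, apply Lemma A.2 with $A=I$. Its error is negligible. In logarithmic coordinates, its main term becomes

$$\mathbb E\gamma(\zeta_1)\overline{\gamma(\zeta_2)}=-\frac2{n^2(\zeta_1-\bar\zeta_2)^2}=\frac2{n^2}\int_0^\infty te^{\mathrm it(\zeta_1-\bar\zeta_2)}dt$$

up to a negligible error, while $\mathbb E\gamma(\zeta_1)\gamma(\zeta_2)$ is negligible. Since $hk_h(h\,\cdot)\to k$ in $H^1$, we get

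$$\mathbb E|\xi(s+\mathrm i\eta)|^2=\frac{2V(k)}{(nh)^2}+o(r_n),\qquad\mathbb E\xi(s+\mathrm i\eta)^2=o(r_n).$$

Both errors are in fact $o((nh)^{-2})$. Thus, for every nonrandom bounded function $\theta$,

$$\mathbb E\int_{\operatorname{Supp}F}(\operatorname{Re}\theta\xi)^2ds=\frac{V(k)}{(nh)^2}\Big(\int_{\operatorname{Supp}F}|\theta|^2ds+o(1)\Big).\tag{A.10}$$

The function $\theta$ of Step 2 has $|\theta|^2=4d^3/x+o(1)$. The second term on the right of (A.8) is therefore $(\mathcal VV(k)+o(1))(nh)^{-2}$.

**Step 5: Eigenvectors.** We show that

$$\mathbb E\int\omega\varphi\,d\rho\quad\text{is negligible.}\tag{A.11}$$

By Step 2, only $\omega\theta\xi$ remains. Choose a cutoff $\chi$ that vanishes off the support and where $\kappa\le n^{-\delta}$, equals one on the support where $\kappa\ge2n^{-\delta}$, and satisfies $|\chi'|\lesssim n^\delta$.

The part carrying $1-\chi$ is negligible, because the proof of (A.7) gains a factor $n^{-\delta/2}$ on $\xi'$. Put $W:=\chi\omega\theta$, so that $|W|\lesssim1$ and $|W'|\lesssim n^\delta$.

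Insert (A.4), with $\eta_1:=h^{1/2}$, into $\int W\xi\,d\rho$, and put $\eta_0:=n^{-19/20}$. There are three parts.

*Terms at height $\eta_1$.* These and their derivatives are $\prec1/(nh)$. By (A.7), they contribute $O(n^{\delta+\varepsilon}/(n^2h))$, which is negligible.

*Heights below $\eta_0$.* This part of the integral is uniformly $\prec\eta_0/(nh^2)$. By Lemma A.1(b), it contributes $O(n^{1/20-1/9+\varepsilon}(nh)^{-2})$, which is negligible.

*Heights between $\eta_0$ and $\eta_1$.* Let $\mathcal P$ be the Poisson kernel at height $\eta/2$. The semigroup property gives

$$\int W(s)(k_h''*\gamma)(s+\mathrm i\eta)\,\rho(ds)=\int(k_h''*\gamma)(s+\mathrm i\eta/2)\,\big(\mathcal P*(W\rho)\big)(s)\,ds.\tag{A.12}$$

On $\mathcal I$, the function $\sigma\mapsto\mathcal P(s-\sigma)(W(\sigma)-W(s))$ has supremum and variation $O(n^\delta/(1+s^2))$. In the original variable, $\lambda\mapsto(d(\lambda)-d(\operatorname{Re}z))/(\lambda-z)$ has supremum and variation $O(1)$. So Lemma A.1(a) and (K2) yield

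$$\big(\mathcal P*(W\rho)\big)(s)=\frac{W(s)}\pi\operatorname{Im}\big[z\Delta_{\Sigma-d(\operatorname{Re}z)I}(z)\big]+e(s),\qquad z=e^{s+\mathrm i\eta/2},$$

where $e(s)$ has root mean square $O(n^{-1+\delta+\varepsilon}/(1+s^2))$.

Now apply Lemma A.2 with $a_0=0$, for $w$ in both half-planes. The expectation of (A.12) is

$$O\big(n^{\delta+\varepsilon}h^{-2}(\sqrt\eta+\Psi)(n\eta)^{-2}\big).$$

Integration against $\eta\,d\eta$ gives $O(n^{\delta+\varepsilon}(h^{1/4}+n^{-1/40})(nh)^{-2})$. This is negligible for small $\delta$, which proves (A.11).

**Step 6: The two losses.** We have exactly

$$\mathcal L^{\rm FR}(\widetilde S)-\mathcal L^{\rm FR}(S^{\rm o})=\int\varphi^2dF_n-\frac2c\int\varphi\,d\rho.\tag{A.13}$$

So (A.8)–(A.11) prove the theorem for Frobenius loss.

For minimum variance loss, put

$$D_0:=\int d^{-1}dF_n,\qquad D_1:=\int\widetilde d^{\,-1}dF_n,\qquad Q:=\int\frac{\varphi^2}{d\,\widetilde d^{\,2}}\,dF_n,$$

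$$e_0:=\frac1c\int d^{-2}d\rho,\qquad e_1:=\frac1c\int(\widetilde d^{\,-2}-d^{-2})\,d\rho.$$

Direct expansion gives

$$\mathcal L^{\rm MV}(\widetilde S)-\mathcal L^{\rm MV}(S^{\rm o})=\frac{Q+e_1-(D_1-D_0)^2/D_0}{D_1^2}+e_0\big(D_1^{-2}-D_0^{-2}\big).\tag{A.14}$$

First, $\int d^{-2}\theta\xi\,dF\prec1/n$. To see this, integrate by parts: the weight has a derivative bounded in $L^{3/2}$, and the Cauchy transform is bounded on $L^3$. With (A.6) and (A.7), this gives

$$|D_1-D_0|\lesssim h^2\log(1/h)+O_\prec\big((nh)^{-2}+n^{-1}\big).$$

Also $\mathbb Ee_0^2\lesssim n^{-2+\varepsilon}$. The terms of (A.14) containing $(D_1-D_0)^2$ or $e_0$ therefore have expectation $o(r_n)$.

By (A.7) and (A.11), $\mathbb Ee_1$ is negligible, and $\mathbb E|e_1|\lesssim n^\varepsilon(nh)^{-2}$ up to a negligible term. We may thus replace $D_1$ by $\int d^{-1}dF$ in $e_1/D_1^2$, whose expectation is negligible.

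Finally, $Q/D_1^2=(1+o(1))\int\omega\varphi^2dF_n$ outside an event of probability $O(n^{-D})$. Equations (A.8)–(A.10) complete the proof. The constants $B(k)$ and $V(k)$ are positive by Theorem 4.2. ■

### A.4 Proof of Theorem 4.2

The Mellin transform turns the problem into Szegő's extremal problem on a strip. Carvalho Corso and Ried (2025) use a related reduction in spectral theory.

Put $N(s):=-\int_0^\infty v^sk'(v)\,dv$. It is bounded and continuous on $0\le\operatorname{Re}s\le9/4$ and analytic inside, with $N(1)=1/2$. The Mellin transforms of $\widehat k$ and of $u\mapsto\int_u^\infty k(v)\sqrt{v-u}\,dv$ are, respectively,

$$2\Gamma(s-1)\sin\frac{\pi(s-1)}2\,N(1-s)\qquad\text{and}\qquad\frac{\Gamma(3/2)\Gamma(s)}{\Gamma(s+5/2)}\,N(s+3/2).$$

Plancherel's theorem on $\operatorname{Re}s=1$ and on $\operatorname{Re}s=3/4$ gives

$$V(k)=\int w_0(t)|N(\mathrm it)|^2dt,\qquad B(k)=\int w_1(t)|N(9/4+\mathrm it)|^2dt.$$

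Seen from the point $1$, harmonic measure on the two sides of the strip has densities $\frac59P_0$ and $\frac49P_1$. Subharmonicity and then Jensen's inequality give

$$\begin{aligned}\log\tfrac14&\le\tfrac59\int P_0\log|N(\mathrm it)|^2+\tfrac49\int P_1\log|N(9/4+\mathrm it)|^2\\
&\le\tfrac59\Big[\log V(k)+\int P_0\log\frac{P_0}{w_0}\Big]+\tfrac49\Big[\log B(k)+\int P_1\log\frac{P_1}{w_1}\Big].\end{aligned}$$

This is the lower bound $C_*$. Both inequalities are equalities for $N_*$.

The function $N_*$ is bounded and has square-integrable boundary values. By the Paley–Wiener theorem, $N_*(s)=\int e^{sy}b(y)\,dy$ for a real function $b$ with $(1+e^{9y/4})b\in L^2$. The corresponding kernel is $k_*(v)=\int_{\log|v|}^\infty b(y)\,dy$.

Approximate $b$ in this weighted norm by smooth functions of compact support. The quantities $V$, $B$ and $N(1)$ are continuous in that norm, since $w_0$ and $w_1$ are bounded. After normalization, the resulting kernels are admissible and approach $C_*$.

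The criterion is invariant under dilation. For the Epanechnikov kernel on $[-1,1]$, we have $N(s)=3/(2s+4)$. Then $w_0|N|^2/P_0$ is not constant, so Jensen's inequality is strict. ■

### A.5 Proof of Theorem 4.3

The first equality holds because the Hilbert transform is an isometry of $L^2$. Step 1 of Appendix A.3 gives

$$\widetilde f-f=\frac{\operatorname{Im}(g-g_h)+\operatorname{Im}\xi}{\pi cx}+O_\prec(1/n).$$

The left side vanishes outside an $O(h)$-neighborhood of $J$.

Rescale at each edge as in Step 3, now with dominating function $(1+|u|)^{-3}$. The integrated squared bias is asymptotic to

$$A_1h^2\int\big(k*\sqrt{u_+}-\sqrt{u_+}\big)^2du.$$

The Fourier transform of $\sqrt{u_+}$ has modulus $\Gamma(3/2)|t|^{-3/2}$, so this is the first term of (4.2).

Equation (A.10) gives the second term. By (A.5), the noise outside the support is of smaller order, and so is all the noise when $h\ge n^{-1/3}$. The mixed term is $\prec h^{3/2}/(nh)$, which is smaller than $h^2+(nh)^{-2}$ by a power of $n$.

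For the optimization, put $a_1:=A_1/4$ and $a_2:=A_2/(\pi p)^2$. The right side of (4.2) equals

$$\int_0^\infty\big[a_1t^{-3}(1-\widehat k(ht))^2+a_2t\,\widehat k(ht)^2\big]dt.$$

The integrand is minimized pointwise by $\widehat k(ht)=a_1/(a_1+a_2t^4)$. The resulting integral is $\frac\pi4\sqrt{a_1a_2}=\sqrt{A_1A_2}/(8p)$. This kernel and its first two derivatives decay exponentially, so its normalized smooth truncations are admissible and approach the minimum. ■

### A.6 Proof of Theorem 5.1

(a) Write $\|q\|^2:=\int q^2dF$. Let $\mathcal C$ be the boundary of the complex $L^{-2}$-neighborhood of the support. Every polynomial of degree at most $L$ satisfies

$$|q|\lesssim L^{3/2}\|q\|\quad\text{on and inside }\mathcal C.\tag{A.15}$$

Indeed, by Markov's inequality, $|q|$ stays above half its maximum over the support on an interval of length $\gtrsim L^{-2}$. That interval has $F$-mass $\gtrsim L^{-3}$. Bernstein's growth inequality extends the bound to $\mathcal C$, and Cauchy's estimate then bounds $q'$ on $J$. Powers of $L$ are absorbed by $\prec$.

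The Sherman–Morrison formula gives

$$\frac1{g_n(z)}=1+\frac1n\,\ell'\Big(\Lambda-\frac{\ell\ell'}n-z\Big)^{-1}\ell.$$

By (K2), $g_n-g\prec1/n$ uniformly on and outside $\mathcal C$. Since $|g|\asymp1$, all poles of $1/g_n$ lie inside $\mathcal C$ with probability $1-O(n^{-D})$. Together with (A.1), this gives

$$\frac1p\,\ell'q\Big(\Lambda-\frac{\ell\ell'}n\Big)\ell-\int qd\,dF=-\frac1{2\pi\mathrm ic}\oint_{\mathcal C}q\Big(\frac1{g_n}-\frac1g\Big)dz\prec\frac{\|q\|}n,\tag{A.16}$$

simultaneously for all $q$ of degree at most $L$.

By (K2) and (A.15), any two such polynomials satisfy $\int q\tilde q\,d(F_n-F)\prec\|q\|\|\tilde q\|/n$. In particular, $\int q^2dF_n\ge\|q\|^2/2$ with high probability.

The function $d$ is analytic and bounded on a neighborhood of the support of fixed width. The Bernstein–Walsh theorem gives a real polynomial $q_*$ of degree at most $L$ with $|q_*-d|\le Ce^{-L/C}$ on a smaller fixed neighborhood. The constant is uniform because the possible supports form a compact family.

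Formula (5.1) says that $\int\widehat d\,q\,dF_n$ equals the first term of (A.16) for every $q$. Taking $q:=\widehat d-q_*$ therefore gives

$$\|q\|^2/2\le\int(\widehat d-q_*)\,q\,dF_n\prec\|q\|/n.$$

Hence $\widehat d-d$ and its derivative are uniformly $\prec1/n$ on $J$. This proves the operator norm bound.

Identities (A.13) and (A.14) hold with $\widehat d$ in place of $\widetilde d$. By Lemma A.1(a), each of their terms has expected absolute value $O(n^{-2+\varepsilon})$.

(b) At both parameter values $S^{\rm o}=\Sigma$, so the regret equals the expected loss. The Kullback–Leibler divergence of the second law of $Y$ from the first is

$$\frac{np}2\Big(\frac1n-\log\Big(1+\frac1n\Big)\Big)\le\frac14.$$

By Pinsker's inequality, the two laws are within $1/2$ in total variation. The two matrices are $1/n$ apart in normalized Frobenius norm. Under at least one of them, any estimator therefore errs by at least $1/(2n)$ with probability at least $1/4$. ■
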